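# TWO DISJOINT ASYMMETRIES FORCE LINEAR TRANSFORMATIONS INTO THE SYMMETRIC TRAVELING SALESMAN PROBLEM TO ALMOST DOUBLE THE SIZE

Claude

*Autonomous unpublished manuscript*

We study value-preserving transformations of partially asymmetric traveling salesman problems into symmetric ones, with new weights that are affine, or merely differentiable, functions of the old. If asymmetry is allowed on two disjoint pairs among $n$ cities, a single symmetric problem needs $(2-o(1))n$ nodes. Taking the best of several symmetric problems saves a linear number of nodes only if there are exponentially many of them.

*Traveling salesman problem, partial asymmetry, transformations, lower bounds*

## 1. Introduction

An asymmetric traveling salesman problem (TSP) can be handed to a symmetric solver at the price of additional nodes. This raises two questions. Does the price drop when only a few weights are asymmetric? And can it be avoided by branching, that is, by taking the best of several smaller symmetric problems?

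Karp [8], following Tarjan, uses three nodes per city for hamiltonian circuits. Jonker and Volgenant [6] use two for the TSP. Their main interest was in nearly symmetric problems, for which they proposed to double only a set of cities covering the asymmetries. As it stands this fails once two cities are doubled, since nothing makes a symmetric tour pass through both in the same direction (see also their erratum [7]).

One might expect a repair. A matrix with few asymmetries has hardly more parameters than a symmetric one, and near symmetry does help in approximating metric problems. Behrendt et al. [3] obtain ratio 2.5 in time exponential only in the size of the cover. Traub and Vygen [12] reduce the problem with a fixed number of paths between prescribed ends to the symmetric TSP, with arbitrarily small loss.

We show that there is no repair among transformations that preserve the optimal value and are differentiable in the weights. Let $\nu$ be the largest number of disjoint pairs of cities on which asymmetry is allowed. For such transformations, large $n$ and an absolute constant $\delta>0$, we prove the following.

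* One symmetric problem with $n+3$ nodes suffices if $\nu\le1$. If $\nu\ge2$, it needs at least $2n-n^{1-\delta}$ nodes.
* If no nodes may be added and $2\le\nu\le n^{o(1)}$, the least number of symmetric problems is $\nu^{(1+o(1))n}$.
* For the fully asymmetric TSP and $n^{1-\delta}\le j\le n$, the least number of symmetric problems with at most $2n-j$ nodes is $n^{\Theta(j)}$.

All three lower bounds follow from Theorem 2. We do not assume that the new nodes represent cities; most of the proof goes into showing that they must. A 2-exchange in the sense of Lin [9] then shows that a city can, as a rule, be represented by a single node only if its part of the tour is fixed in advance.

Reading a reduction as an affine map between polytopes is standard [4, 10, 13]. We also borrow three combinatorial ideas: blow-ups [5], containers [2, 11], and passing to a subfamily in which no set is too frequent [1].

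Section 2 gives the definition and the constructions. Sections 3 to 7 prove the lower bound, and Section 8 discusses its scope.

## 2. Transforming with extra nodes or extra problems

We speak of *cities* and *links* in the given problem, and of *nodes* and *edges* in the symmetric ones. Links and edges are unordered pairs. Sets of them are identified with their incidence vectors.

A *pattern* $A$ is a set of links on $n\ge6$ cities, and $\nu$ is the size of a largest matching in $A$. A matrix $C$ *has pattern* $A$ if $c_{uv}=c_{vu}$ for $uv\notin A$ and $1<c_{uv}<2$ for all $u\ne v$. Its optimal tour value is $\operatorname{opt}(C)$.

An *$(m,N)$-transformation* for $A$ consists of at most $m$ functions $C\mapsto(D_i(C),g_i(C))$. Here $D_i(C)$ is a symmetric matrix of fixed order between $3$ and $N$, and $g_i(C)$ is a number. We require

$$\operatorname{opt}(C)=\min_i\,\{\operatorname{opt}(D_i(C))+g_i(C)\}\tag{1}$$

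for all $C$ with pattern $A$. The transformation is *linear* if these functions are affine, and *differentiable* if they are differentiable.

Any finite weights can be scaled and shifted into the interval $(1,2)$. Restricting them in this way makes the lower bound apply even under the triangle inequality. It also lets us force or forbid edges by large constants, with a compensating constant in $g_i$. Thus the doubling of [6] is a linear $(1,2n)$-transformation. It gives each city an entrance and an exit joined by a forced edge, and otherwise joins only exits to entrances. There are three simple variations.

If $\nu\le1$, then $A$ lies in a star or is a triangle. Double only the centre of the star, or the three cities of the triangle. The links of $A$ on a tour form at most one path, which the doubled cities orient consistently. On the other links direction is immaterial.

If $1\le\nu<\lfloor n/2\rfloor$, the links of $A$ on a directed tour form at most $\nu$ maximal paths, with at most $2\nu$ links in all. Enumerate these paths, their directions, their cyclic order, and the set of cities on the section between each path and the next, ends included. There are at most $\nu^n n^{O(\nu)}$ possibilities. For each one that occurs, force the paths with their directed weights. Apart from them, allow only links outside $A$ that lie within one section. Every resulting tour can be oriented to agree with all the forced paths.

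Finally, for any $A$, we can enumerate the first $\lceil j/2\rceil$ arcs after city 1, contract them, and double the remaining problem. We have obtained:

**Theorem 1.** *A linear $(m,N)$-transformation exists with*

(a) $m=1$ *and* $N=n+3$, *if* $\nu\le1$;

(b) $m=\nu^n n^{O(\nu)}$ *and* $N=n$, *if* $1\le\nu<\lfloor n/2\rfloor$;

(c) $m=n^{\lceil j/2\rceil}$ *and* $N=2n-j$, *for every pattern and every integer* $0\le j\le n$.

## 3. Linearizing a transformation

Fix $k\ge2$ disjoint links of $A$ and direct them as $u_1\to v_1,\dots,u_k\to v_k$. An undirected tour of the cities is *coherent* if one of its two directions uses all these arcs. Let $E$ be the set of all links, and $Q\subset\mathbb R^E$ the convex hull of the coherent tours.

A *model of size at most $N$* consists of a weight function $w$ on the edges of a complete graph with at most $N$ nodes, and a linear map $\pi$ from its edge space to $\mathbb R^E$, such that $\pi(T)\in Q$ for every $w$-optimal tour $T$. The model *covers* $\sigma$ if $\sigma=\pi(T)$ for such a $T$.

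Consider a differentiable $(m,N)$-transformation. Let $C^0$ have weight $5/4$ on the $k$ arcs and $3/2$ elsewhere. Its optimal tours are exactly those using all $k$ arcs. Put $C=C^0+tX$ in (1), where $X\in\mathbb R^E$ is a symmetric perturbation, and take right derivatives at $t=0$. The left side gives $\min_{x\in Q}\langle X,x\rangle$.

For a tour $T$ of the $i$th problem, the derivative of its weight plus $g_i$ is $\langle X,\pi_i(T)\rangle$, with $\pi_i$ affine. All tours of that problem have equally many edges, so we may take $\pi_i$ linear. The right side of (1) therefore gives the minimum of $\langle X,\pi_i(T)\rangle$ over the pairs $(i,T)$ that attain the minimum at $C^0$.

As $X$ is arbitrary, $Q$ is the convex hull of these points $\pi_i(T)$. Every coherent tour is a vertex of $Q$ and so is one of them. Taking $w=D_i(C^0)$ for each $i$ that occurs gives:

**Lemma 1.** *A differentiable $(m,N)$-transformation yields at most $m$ models of size at most $N$ that together cover all coherent tours.*

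We shall bound how much one model can cover. Assume $k\le\sqrt n$ and $n$ large. Let $\Omega$ be the set of coherent tours that use the arcs in the cyclic order $1,\dots,k$ and have $h_i$ cities on the path from $v_i$ to $u_{i+1}$, indices modulo $k$. Here the $h_i\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$ are fixed and sum to $n$. These paths are the *stretches*. The *colouring* of a tour gives each city the number of its stretch.

All colourings that occur are equally frequent. Their number is a largest multinomial coefficient, and so is at least $k^{n-2k}n^{-k}$. Of the $(h-2)!$ paths on $h$ given cities with given ends, at most $2^y(h-y)!$ contain $y$ given links. Since $h!/(h-y)!\ge(h/3)^y$, this is a fraction of at most $h^2(6/h)^y$. Also $6/h_i\le q$, where

$$q=12k/n .$$

Next, delete two links in different stretches of $\sigma\in\Omega$. Each of the two remaining paths contains a prescribed arc, so the only other tour containing both paths is not coherent. These observations prove:

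**Lemma 2.** (a) *At most $n^{O(k)}k^{-n}q^{|S|}|\Omega|$ members of $\Omega$ have a given colouring and contain a given set $S$ of links.*

(b) *If $f,f'$ lie in different stretches of $\sigma\in\Omega$, then $\sigma$ is the only point of $Q$ that equals $1$ on $\sigma\setminus\{f,f'\}$.*

## 4. Counting configurations

From now on the nodes lie in a set of $2n$ elements and $n$ is large. The letter $c$ denotes a positive absolute constant, which may be lowered from one use to the next. Constants implied by $O$ are absolute.

A set of $p$-tuples of nodes is *negligible* if it has $O(n^{p-c})$ members. An edge counts as a pair of nodes. *Almost all* means all but a negligible set. The comparison is always with $n^p$, however few configurations of the kind in question exist.

A *$t$-fold blow-up* of a set $\mathcal X$ of $p$-tuples is a $p\times t$ array of distinct nodes whose *transversals*, formed by taking one entry from each row, all belong to $\mathcal X$. Suppose $\mathcal X$ has density $\rho$. By Jensen's inequality, applied once for each row, a uniformly random array has all its transversals in $\mathcal X$ with probability at least $\rho^{t^p}$. It has a repeated entry with probability $O(1/n)$. This familiar argument (cf. [5]) gives:

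**Lemma 3.** *For fixed $p$ and $t$, if the $t$-fold blow-ups of $\mathcal X$ are negligible, then so is $\mathcal X$.*

We also need an elementary container lemma in the spirit of [2, 11]. Let $r$ be fixed, $|\mathcal U|=O(n^2)$ and $\mathcal X\subset\mathcal U^r$. Consider a nonempty $T\subset\mathcal U$ with

$$|T|\le2n,\qquad|\mathcal X\cap T^r|=O(n^{r-1/5}).\tag{2}$$

Put $\eta_0=n^{-1/5}$ and $\eta_i=\sqrt{\eta_{i-1}}$. We construct sets $G_1,\dots,G_r\supset T$ with

$$|\mathcal X\cap(G_1\times\dots\times G_i\times T^{r-i})|=O(\eta_i n^{r+i}).$$

For $i=0$ this is (2). Given $G_1,\dots,G_{i-1}$, define for $e\in\mathcal U$

$$d(e)=n^{-(r+i-2)}\,|\mathcal X\cap(G_1\times\dots\times G_{i-1}\times\{e\}\times T^{r-i})|.$$

Then $\sum_{e\in T}d(e)=O(\eta_{i-1}n)$. Moreover $d(e)$ is the mean over $\tau\in T^{r-i}$ of a bounded quantity determined by $e,\tau,|T|,G_1,\dots,G_{i-1}$. By Hoeffding's inequality, some sample of $\lceil\sqrt n\,\rceil$ tuples $\tau$ estimates all the $d(e)$ to within $n^{-1/5}$.

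Let $G_i$ consist of the elements whose estimate is at most $\eta_i$, together with the remaining elements of $T$. The latter have $d(e)>\eta_i/2$, so there are $O(\eta_i n)$ of them. Also $\sum_{e\in G_i}d(e)=O(\eta_i n^2)$, as required.

The set $G=\bigcap G_i$ is determined by $|T|$, the samples and the added elements. These comprise $O(\eta_r n)$ elements of $\mathcal U$. Hence:

**Lemma 4.** *There is a list of $2^{O(n^{1-c})}$ sets $G\subset\mathcal U$, each with $|\mathcal X\cap G^r|=O(n^{2r-c})$, such that every $T$ satisfying (2) lies in one of them.*

## 5. Exchanging edges

An *$r$-biclique* consists of two disjoint ordered lists of $r\ge2$ nodes, with all edges between them. A 2-biclique $Z=(a,a';b,b')$ is a *square*. We also regard it as the vector

$$Z=ab-ab'-a'b+a'b'.$$

The difference of two perfect matchings of a biclique is a linear combination of its squares.

Let a tour $T$ contain a perfect matching $M$ of an $r$-biclique $K$. Then $T\setminus M$ consists of $r$ paths whose ends are the nodes of $K$. The edges of $K$ that join the two ends of one path form a matching $M_0$. We claim:

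$(*)$ *Each edge of $K$ outside $M_0$ lies in a perfect matching $M'$ of $K$ for which $T-M+M'$ is a tour.*

Start with the given edge, and keep joining ends that lie on opposite sides of $K$ and on different paths. Each side always has as many free ends as there are paths, so this is possible until one path remains. The last edge closes the tour.

Now suppose that for every perfect matching $M$ of $K$ we have a tour $T_M\supset M$. Let $\gamma$ be a weight function for which all the $T_M$ are optimal, and take $M$ of *maximum* $\gamma$-weight. Assignment duality gives potentials with $\gamma(ab)\le p_a+p_b$ on $K$ and equality on $M$. Every $M'$ obtained from $(*)$ for $T_M$ has $\gamma(M')\ge\gamma(M)$, so equality holds on $M'$ too. Thus $\gamma$ vanishes on all squares of $K$ that avoid $M_0$.

The functions $\gamma$ in question form a convex set. We have covered it by finitely many linear subspaces, one for each matching $M_0$, so it lies in one of them. This proves:

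**Lemma 5.** *Given the tours $T_M$, there is a matching $M_0$ such that $\gamma(Z)=0$ for every square $Z$ of $K$ avoiding $M_0$ and every $\gamma$ for which all the $T_M$ are optimal.*

Fix a model $(w,\pi)$ of size at most $2n$. Let $\mathcal S$ be the set of members of $\Omega$ that it covers, and suppose $\mathcal S\ne\emptyset$. Choose $B\subset E$ to maximize

$$n^{29|B|/30}\,|\{\sigma\in\mathcal S:B\subset\sigma\}|.$$

The $k$ prescribed links belong to $B$. For each $\sigma\in\mathcal S$ containing $B$, choose one $w$-optimal tour $T$ with $\pi(T)=\sigma$. Let $\mathcal T$ be the set of chosen tours, and put $E'=E\setminus B$. For $T$ uniform in $\mathcal T$, maximality gives

$$|\mathcal S|\le n^{29|B|/30}|\mathcal T|,\qquad \Pr[S\subset\pi(T)]\le n^{-29|S|/30}\quad(S\subset E').\tag{3}$$

Subtract a small positive multiple of $\sum_{f\in B}\pi_f$ from $w$. The optimal tours are now the old ones with $\pi_f(T)=1$ for all $f\in B$, and they include $\mathcal T$. Let $L$ be $\pi$ with the coordinates in $B$ omitted.

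Put $s=32(14!)^3$. A square $Z$ is *flat* if $w(Z)=0$ and $|\operatorname{supp}LZ|\le s$. A 14-tuple of edges is *popular* if $T$ contains it with probability at least $n^{-14-1/4}$.

The expected number of unpopular 14-tuples in $T$ is $O(n^{14-1/4})$. By (3), the expected number of flat squares with

$$|\pi(T)\cap\operatorname{supp}LZ|\ge3\tag{4}$$

is $O(n^{4-29/10})=O(n^{3/2})$. Call $T\in\mathcal T$ *normal* if neither number exceeds four times its expectation. At least half of $\mathcal T$ is normal.

By Lemma 4, every normal tour lies in one of $2^{O(n^{1-c})}$ graphs $G$ with negligibly many unpopular 14-tuples of edges. Fix such a $G$. In almost all of its 14-bicliques, every perfect matching is popular.

Let $K$ be a biclique of this kind. For $i=1,2,3$ and each perfect matching $M$ of $K$, choose $T_{i,M}\supset M$ uniformly and independently from $\mathcal T$. Put $S_i=E'\cap\bigcup_M\pi(T_{i,M})$. By (3), the images of three specified choices share 32 links of $E'$ with probability at most

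$$n^{32}\left(n^{14+1/4}\,n^{-32\cdot29/30}\right)^2<1/n.$$

We can therefore make the choices so that $|S_1\cap S_2\cap S_3|\le s$.

For fixed $i$, all the $T_{i,M}$ are optimal for $w$. If $f\in E'\setminus S_i$, they are also optimal for $w+tL_f$ with $t>0$ small, because $L_f$ vanishes on them and is nonnegative on all $w$-optimal tours. Lemma 5 thus gives three matchings such that every square of $K$ avoiding them has $w(Z)=0$ and $\operatorname{supp}LZ\subset S_1\cap S_2\cap S_3$. Such a square is flat.

A 7-fold blow-up of the non-flat squares of $G$ is a 14-biclique. Each edge lies in a fraction $1/49$ of its transversals, and three matchings have at most 42 edges. Some transversal therefore avoids any three matchings, so this biclique must have an unpopular perfect matching. Lemma 3 now yields:

**Lemma 6.** *Almost all squares of $G$ are flat.*

## 6. Recognizing links and cities

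We next show that edges of $G$ represent links, and that nodes represent cities.

*Attaching links to edges.* A link $f\in E'$ is *rare* if it belongs to $\operatorname{supp}LZ$ for at most $n^{5/2}$ flat squares $Z$. Only $O(n^{3/2})$ links of $E'$ are not rare. Let $L'$ be $L$ with their coordinates set to zero.

An $r$-biclique of $G$, with $r\ge6$, is *clean* if all its squares are flat, and any two of its squares on which the same rare $L_f$ is nonzero share at least two nodes. A pair of flat squares violating the second condition involves at least seven nodes but can be chosen in only $O(n^{4+5/2})$ ways. So for fixed $r$ almost all $r$-bicliques of $G$ are clean.

Let $K$ be clean and $f$ rare, and suppose $L_f$ is nonzero on the square $(a_1,a_2;b_1,b_2)$ of $K$. For any further nodes $a,b$ on the respective sides, this square is a signed sum of the four squares $(a_i,a;b_l,b)$. So $L_f$ is nonzero on one of them. Choose further nodes $a_3,b_3$, and renumber so that $L_f$ is nonzero on $(a_1,a_3;b_1,b_3)$.

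Let $Z$ be any square of $K$ with $L_fZ\ne0$. Choose $a,b$ outside $Z$ and outside the six named nodes. A square $(a_i,a;b_l,b)$ on which $L_f$ is nonzero shares two nodes with $(a_1,a_3;b_1,b_3)$, so $i=l=1$. It also shares two nodes with $Z$, so $Z$ contains the edge $a_1b_1$.

Changing $a$ or $b$ in $(a_1,a;b_1,b)$ adds a square that avoids this edge. Hence there is a $t\ne0$ with $L_fZ=tZ_{a_1b_1}$ for all squares of $K$. Both $t$ and the edge are uniquely determined.

Doing this for all rare links gives unique vectors $\lambda_K(e)$, $e\in K$, with pairwise disjoint supports, such that

$$L'Z=\sum_e Z_e\lambda_K(e)\tag{5}$$

for every square of $K$. Each support has size at most $s$. By uniqueness, the vectors do not change when we pass to a clean sub-biclique.

*Making the attachment consistent.* Consider pairs of clean 14-bicliques $K,K'$ that have the same first nodes $a,b$ on their two sides and satisfy $\lambda_K(ab)\ne\lambda_{K'}(ab)$. View these pairs as 54-tuples. A 6-fold blow-up consists of two 84-bicliques of $G$ sharing a 6-biclique. If both were clean, the two vectors would agree in every transversal. By Lemma 3 these pairs are negligible.

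Let $\lambda(e)$ be a most frequent value of $\lambda_K(e)$ over the clean 14-bicliques containing $e$, or zero if there are none. Suppose $x_{ab}$ clean 14-bicliques with first nodes $a,b$ give a different value. They yield at least $x_{ab}^2$ of the pairs above. Thus $\sum x_{ab}^2=O(n^{54-c})$, and Cauchy–Schwarz gives $\sum x_{ab}=O(n^{28-c})$.

So almost all 14-bicliques of $G$ are clean with $\lambda_K=\lambda$ on every edge. Call these bicliques, and their squares, *good*. By Lemma 3 almost all squares of $G$ are good.

A link is *crowded* if it lies in $\operatorname{supp}\lambda(e)$ for more than $\sqrt n$ edges $e$. There are $O(n^{3/2})$ crowded links. The other links in $\operatorname{supp}\lambda(e)$ are the *labels* of $e$. Let $H\subset G$ consist of the edges that have a label. Only $O(n^{7/2})$ pairs of edges have labels with a common city.

*Attaching cities to nodes.* Let $K$ be a good 14-biclique in $H$ that has a popular perfect matching $M$, and in which labels of disjoint edges have no common city. Almost all 14-bicliques of $H$ qualify.

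Let $U$ be the union of $\operatorname{supp}LZ$ over the squares of $K$, so that $|U|=O(1)$. By (3), $|\pi(T)\cap U|\ge15$ has probability $O(n^{-14-1/2})$. Since $M$ is popular, some $T\in\mathcal T$ contains $M$ and has $|\pi(T)\cap U|\le14$. Let $V$ be the set of ends of the links in $\pi(T)\cap U$. Then $|V|\le28$.

Take $M_0$ as in $(*)$, and put $K^\circ=K\setminus(M\cup M_0)$. For $e\in K^\circ$, take a tour $T'=T-M+M'$ with $e\in M'$. All squares of $K$ are flat, so $T'$ is $w$-optimal and $\pi(T')\in Q$. This point differs from $\pi(T)$ only on $U$, and by (5) it does differ at each label of $e$.

At a city outside $V$, both links of $\pi(T)$ keep the value 1, so no coordinate at that city changes. Therefore every label of an edge of $K^\circ$ has both ends in $V$.

If a city of $V$ occurs in labels of $K$, the edges concerned meet pairwise. As $K$ is bipartite, they share a node, and we assign the city to such a node. Let $z_a$ be the number of cities assigned to $a$. Both ends of a label of $ab\in K^\circ$ are assigned to $a$ or $b$, so

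$$\sum_a z_a\le28,\qquad z_a+z_b\ge2\quad(ab\in K^\circ).$$

The graph $K^\circ$ has minimum degree at least 12. It is therefore connected, and by Hall's theorem each of its edges lies in a perfect matching of $K^\circ$. It follows that $z_a+z_b=2$ on every edge, and that $z$ is constant on each side.

Values 0 and 2 would give the same label to all edges of $K^\circ$ at a node of value 2, contrary to the disjointness of supports. So $z_a=1$ throughout. Each $ab\in K^\circ$ thus has exactly one label, which joins the cities assigned to $a$ and $b$.

We apply Lemma 3 twice. Blowing up an edge to a 14-biclique shows that almost all edges $e\in H$ have a single label $f(e)$. Call the set of these edges $H_1$. Taking 14 copies of $a$ and seven each of $b,b'$ shows that $f(ab)$ and $f(ab')$ meet for almost all triples with $ab,ab'\in H_1$.

For each node $a$, let $\varphi(a)$ be a city that occurs in the labels of as many edges of $H_1$ at $a$ as possible. Suppose it occurs for $y_a$ of them and is absent for $x_a$. The label of one of the latter meets the labels of at most $2y_a$ edges at $a$. Since labels are not crowded, it meets those of at most $2\sqrt n$ of the former. The number of edges at $a$ whose labels it misses is thus at least

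$$\max\{x_a-y_a,\;y_a-2\sqrt n\}\ge x_a/2-\sqrt n.$$

Hence $\sum x_a^2=O(n^{3-c})$, and so $\sum x_a=O(n^{2-c})$.

For almost all $ab\in H$, then, $f(ab)$ contains both $\varphi(a)$ and $\varphi(b)$. Among these edges, those with $\varphi(a)=\varphi(b)$ are negligible, because a 2-fold blow-up of them contains disjoint edges whose labels meet. Consequently almost all of $H$ belongs to

$$H^*=\{ab\in H_1:\ f(ab)=\varphi(a)\varphi(b)\}.$$

*Accounting for the links of a tour.* Choose edges of $G$ whose vectors $L'e-\lambda(e)$ form a basis for the span of all such vectors. By (5) the chosen edges contain no good square. By Lemma 3 they therefore number $O(n^{2-c})$.

Enlarge the span by the unit vectors of the non-rare links, the crowded links and the labels of $H\setminus H^*$. This gives a space $W\subset\mathbb R^{E'}$ of dimension $O(n^{2-c})$ with

$$Le-\mu(e)\in W\qquad(e\in G),$$

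where $\mu(e)$ is a multiple of the unit vector of $f(e)$ if $e\in H^*$, and is zero otherwise.

For $T\in\mathcal T$ contained in $G$, put $R(T)=LT-\sum_{e\in T}\mu(e)\in W$. Its support has at most $3n$ links. It contains each link of $\pi(T)\setminus B$ that is not the label of an edge in $T\cap H^*$.

Regard the coordinates as linear forms on $W$, and put $l=\lceil n^{c/2}\rceil$, with $c$ as in the dimension bound. Choose $J_1,\dots,J_l$ successively, each a maximal independent set among the coordinates not chosen before. Their union $J$ has size $O(n^{2-c/2})$. A vector of $W$ is determined outside $J$ by its values on any one $J_i$.

For some $i$, the sets $\pi(T)\cap J_i$ and $\{e\in T\cap H^*:f(e)\in J_i\}$ have at most $3n/l$ members together. Along with $i$, they determine $R(T)$ on $J_i$, and hence the set $\Gamma_0=J\cup\operatorname{supp}R(T)$. So there are $2^{O(n\log n/l)}$ possibilities for $\Gamma_0$. We have established:

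**Lemma 7.** *There is a list of $2^{O(n^{1-c})}$ sets $\Gamma_0\subset E'$, each of size $O(n^{2-c})$, with the following property. For every $T\in\mathcal T$ contained in $G$ there is a $\Gamma_0$ such that each link of $\pi(T)$ outside $B\cup\Gamma_0$ equals $\varphi(a)\varphi(b)$ for some $ab\in T\cap H^*$.*

## 7. Predicting the stretches

Write the stretch numbers in binary and fix one digit position. Let $T\subset G$ be normal, and give it a direction. Record the triple $(a,b,i)$ whenever $a\to b$ is in $T$, $ab\in H^*$, and $f(ab)$ is a link of $\pi(T)$ in a stretch with digit $i$. Let $\mathcal U$ be the set of all triples $(a,b,i)$ with $ab\in H^*$ and $i\in\{0,1\}$. Let $\mathcal X\subset\mathcal U^2$ consist of the pairs

$$\big((a,b,0),\ (b',a',1)\big)$$

for which $Z=(a,a';b,b')$ is a good square.

Suppose both triples of such a pair are recorded. Then $T-Z$ arises from $T$ by a 2-exchange and is a $w$-optimal tour. Its image $\pi(T)-LZ$ lies in $Q$. By (5) it differs from $\pi(T)$ at $f(ab)$ and $f(a'b')$, which lie in different stretches. By Lemma 2(b) it must differ at a third link of $\pi(T)$, so (4) holds. As $T$ is normal, there are only $O(n^{3/2})$ such pairs.

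By Lemma 4, the recorded triples lie in one of $2^{O(n^{1-c})}$ sets $Y\subset\mathcal U$ with $|\mathcal X\cap Y^2|=O(n^{4-c})$. Put

$$d_0(a)=|\{b:(a,b,0)\in Y\}|,\qquad d_1(a)=|\{b':(b',a,1)\in Y\}|.$$

Consider the triples $(a,b,b')$ counted by $\sum_a d_0(a)d_1(a)$. A 2-fold blow-up of them contains a square $(a,a';b,b')$ of $G$ that either is not good or gives a member of $\mathcal X\cap Y^2$. Both kinds are negligible. By Lemma 3 and Cauchy–Schwarz,

$$\sum_a d_0(a)d_1(a)=O(n^{3-c}),\qquad\sum_a\min\{d_0(a),d_1(a)\}=O(n^{2-c}).$$

*Predict* for node $a$ a digit $i$ with $d_i(a)\ge d_{1-i}(a)$, and add to $\Gamma_0$ the labels of the edges counted by $d_{1-i}(a)$. Do this for each of the $O(\log n)$ digit positions, and call the resulting set $\Gamma$. Then $\Gamma\subset E'$ and $|\Gamma|=O(n^{2-c})$. Over all normal tours, there are $2^{O(n^{1-c})}$ possibilities for $G$, $\Gamma$ and the predictions. The map $\varphi$ is fixed with $G$.

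Call a city $v$ *ordinary* if neither of its links in $\pi(T)$ belongs to $B\cup\Gamma$. By Lemma 7, both links are then labels of edges of $T\cap H^*$ with an end in $\varphi^{-1}(v)$. In particular $\varphi^{-1}(v)\ne\emptyset$.

If $\varphi^{-1}(v)=\{a\}$, these are the edges by which $T$ enters and leaves $a$. A wrongly predicted digit would put one of their labels in $\Gamma$. So *the stretch of an ordinary city with only one node is predicted correctly.*

It remains to count. Given $\varepsilon>0$, choose $0<\xi<1/20$ with $17\xi+\mathsf h(4\xi)<\varepsilon$, where $\mathsf h$ is the binary entropy function. Let $\delta>0$ be sufficiently small in terms of $\xi$ and $c$. Assume that $k\le n^\delta$ and that the model has at most $2n-j$ nodes, where $j\ge n^{1-\delta}$ is an integer. We claim that

$$|\mathcal S|\le k^{-(1-\varepsilon)j}|\Omega|.\tag{6}$$

We may suppose $|\mathcal S|\ge k^{-j}|\Omega|$. Then (3) and Lemma 2(a), summed over colourings, give

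$$n^{-\delta j}\le n^{O(k)}\left(12\,n^{\delta-1/30}\right)^{|B|}.$$

For small $\delta$ this implies $|B|\le\xi j$.

Fix $G$, $\Gamma$ and the predictions, in one of $2^{o(j)}$ ways. We count the normal tours $T$ with these data through their images $\sigma=\pi(T)$, which are distinct and contain $B$.

First take those with $|\sigma\cap\Gamma|\ge x=\lceil\xi j\rceil$. We have

$$\binom{|\Gamma|}{x}q^x\le\left(\frac{3q|\Gamma|}{x}\right)^x\le n^{-cx/2}\le k^{-j}.$$

By Lemma 2(a) there are at most $n^{O(k)}q^{|B|}k^{-j}|\Omega|$ of them.

In each of the other tours, all but at most $4\xi j$ cities are ordinary. Suppose there is such a tour, and let $n_i$ be the number of cities with exactly $i$ preimages under $\varphi$. Then $n_0\le4\xi j$. Counting nodes gives

$$2n-j\ge2n-2n_0-n_1,$$

so $n_1\ge(1-8\xi)j$.

Fix $\lceil(1-8\xi)j\rceil$ cities with one preimage. The colouring of $\sigma$ agrees with the prediction on all but at most $4\xi j$ of them. This leaves at most $2^{\mathsf h(4\xi)j}k^{\,n-(1-12\xi)j}$ colourings, and we apply Lemma 2(a) to each.

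At least half of $\mathcal T$ is normal, and $n^{O(k)}=2^{o(j)}$. Adding the two counts and using (3), we get

$$\frac{|\mathcal S|}{|\Omega|}\le2^{o(j)}\,(nq)^{|B|}\,k^{-(1-12\xi-\mathsf h(4\xi))j}.$$

Since $(nq)^{|B|}\le(12k)^{\xi j}\le k^{5\xi j}$, this proves (6). Together with Lemma 1 it gives our main result.

**Theorem 2.** *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all sufficiently large $n$. Let the pattern $A$ contain $k$ disjoint links, where $2\le k\le n^\delta$, and let $j\ge n^{1-\delta}$ be an integer. Then every differentiable $(m,2n-j)$-transformation for $A$ has*

$$m\ge k^{(1-\varepsilon)j}.$$

The lower bounds in the introduction follow by taking, in turn, $m=1$ and $k=2$; then $j=n$ and $k=\nu$; and then $k=\lfloor n^\delta\rfloor$. In the first and third cases $\varepsilon=1/2$ will do, and in the second we let $\varepsilon$ tend to zero. Theorem 1 supplies the upper bounds.

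## 8. Remarks

The example in [6, Section 3] has asymmetries in the rows and columns of two cities, and its pattern has $\nu=2$. For large $n$, its $n+2$ nodes cannot be replaced even by $1.99n$ in a correct differentiable transformation, unless exponentially many problems are used. Once two disjoint asymmetries are allowed, a small node cover therefore brings no saving to first order.

Theorem 2 also holds for a problem with symmetric weights. Let $k$ salesmen have separate depots, and require each to return to his own after visiting at least two other cities. Take for $Q$ the convex hull of the 2-factors with exactly one depot on each cycle, and for $\Omega$ those with prescribed, nearly equal cycle lengths. The cycles serve as stretches, and $C^0$ is constant. Lemma 2(a) follows by the same count, and Lemma 2(b) holds because a 2-exchange between two cycles merges them. The rest of the proof is unchanged. So already two depots require $(2-o(1))n$ nodes in a differentiable transformation to one symmetric TSP, whereas $k$ salesmen at a common depot need only $n+k-1$.

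Some restriction on transformations is unavoidable: the piecewise linear map that gives each edge of a triangle the weight $\operatorname{opt}(C)/3$ satisfies (1). We make no claim about arbitrary polynomial-time reductions, or about transformations that preserve optimal tours without preserving the value as in (1). The constant $\delta$ obtained here is very small, and we have not decided whether two disjoint asymmetries force $2n-O(1)$ nodes.
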